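\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{A Short Proof of the Exact Convergence Rate\\ of the Neural Tangent Kernel at the Edge of Chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{hdr} found that, for a ReLU or Tanh network of depth $L$ at the Edge of Chaos, the infinite-width Neural Tangent Kernel divided by $L$ approaches its limit at the exact rate $\Theta(\log(L)L^{-1})$ off the diagonal. We give a short proof of this theorem. It rests on one Taylor expansion of the correlation map and one elementary lemma, which consists of a telescoping sum and a maximum principle. The proof identifies the coefficient of $\log(L)L^{-1}$ and carries over to residual networks. For Tanh it also supplies three steps that the original argument leaves out: the drift of the variances with depth, the non-vanishing of the logarithmic term, and the rate on the diagonal.
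\end{abstract}

\section{Introduction}
An infinitely wide network trained by gradient flow behaves as a kernel method. How fast that kernel degenerates with depth determines how deep such a network can usefully be. Theorem~1 of \citet{hdr} gives the exact speed for critically initialized networks, and this paper gives a simpler proof of it.

\paragraph{Neural Tangent Kernel.}
The kernel in question is the Neural Tangent Kernel (NTK) of \citet{jacot}. It is computed layer by layer through an affine recursion whose coefficients are Gaussian integrals. Similar recursions hold for other parameterizations and architectures \citep{lee,arora,yang}.

\paragraph{Information propagation.}
The coefficients depend on the correlation between the pre-activations of two inputs. \citet{poole} and \citet{schoenholz} showed that this correlation has an ordered and a chaotic phase, separated by the Edge of Chaos (EOC). At the EOC it tends to $1$ at a polynomial rate \citep{hayou}, and the NTK grows linearly with depth.

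\paragraph{Contributions.}
Beyond the recursion that defines the NTK, we use only Gaussian integration by parts and the arc-cosine formula.
\begin{itemize}
\item We derive the rate $\Theta(\log(L)L^{-1})$ for both activations from one lemma on real sequences (Lemma~\ref{lem:key}). The limit, the upper bound, the lower bound and the uniformity in the inputs all come from a single expansion.
\item We complete the Tanh case. The original proof iterates the limiting correlation map, although the true map changes from layer to layer. Its lower bound needs a coefficient to be nonzero, which is not checked, and the diagonal rate is not derived. We prove all three points.
\item We obtain the rate for residual networks by changing one constant in the ReLU computation.
\end{itemize}
Table~\ref{tab} compares the steps of our proof with those of the two earlier routes to the exact rate.

\begin{table}[t]
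\centering\small
\caption{Three routes to the exact rate.}\label{tab}
\medskip
\begin{tabular}{@{}llll@{}}
\toprule
 & Hayou et al. & Terj\'ek, Gonz\'alez-S\'anchez & This paper\\
\midrule
Activations & ReLU, Tanh & homogeneous only & ReLU, Tanh\\[3pt]
Correlation map & Taylor expansion & full series, with signs & Taylor expansion\\[3pt]
Its iterates & repeated summation, & two rounds of & one telescoping\\
 & then inversion & digamma estimates & sum\\[3pt]
Passage to the NTK & two lemmas on & two inductions with & one maximum\\
 & sums of products & explicit barriers & principle\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Related work.}
\citet{hdr} expand the multiplier of the NTK recursion down to order $\log(l)l^{-2}$, make the expansion uniform by a monotonicity argument, and then unroll the recursion twice (their Appendix Lemmas 1 and 3--6). \citet{xiao} derive the leading behaviour at the EOC, and \citet{huang} prove an upper bound $\bigO(\mathrm{polylog}(L)/L)$ for ReLU.

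The closest work is \citet[Propositions 11--14]{terjek}, which treats activations $z\mapsto az+b|z|$ and already implies our expansion for ReLU. The idea of comparing the NTK with an inverse distance between the two signals is theirs. Their comparison is finer than the rate theorem requires, and they prove it from the full power series of the correlation map and the signs of its coefficients. We observe that a comparison up to $\bigO(1)$ is enough, and that it follows from one cancellation with no information on signs. This matters for Tanh, where the logarithmic term has the opposite sign. Passing to a reciprocal variable and correcting it by a logarithm is a classical device for slowly convergent iterations, going back to Fatou; see \citet[Chapter~8]{debruijn}.

\section{Neural Networks and Neural Tangent Kernel}
Let $\phi$ be ReLU or Tanh, and let $\sigma_w>0$ and $\sigma_b\ge0$ be the scales of the weights and biases in the NTK parameterization. All kernels are taken at infinite width. The standard recursions below \citep{jacot,lee,arora,yang} serve as their definitions.

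\paragraph{Fully-connected networks (FFNN).}
For $x,x'\in\R^d$, the covariance $q^l$ and the NTK $K^l$ start from $K^1(x,x')=q^1(x,x')=\sigma_b^2+\sigma_w^2\,x\cdot x'/d$. Let $(U,U')$ be a centred Gaussian pair with variances $q^l(x,x)$, $q^l(x',x')$ and covariance $q^l(x,x')$. Put
\[
\hat q^{\,l+1}=\sigma_b^2+\sigma_w^2\E[\phi(U)\phi(U')],\qquad
\dot q^{\,l+1}=\sigma_w^2\E[\phi'(U)\phi'(U')].
\]
Then, at the pair $(x,x')$,
\begin{equation}\label{eq:ntk}
q^{l+1}=\hat q^{\,l+1},\qquad K^{l+1}=\dot q^{\,l+1}K^l+\hat q^{\,l+1}.
\end{equation}
The correlation is $c^l(x,x')=q^l(x,x')/\sqrt{q^l(x,x)q^l(x',x')}$, defined when both variances are positive.

\paragraph{Convolutional networks (CNN).}
An input has $n_0$ channels and $M$ periodic positions, so $d=n_0M$, and filters have size $2k+1$. The kernels carry two positions $\alpha,\alpha'$ and start from
\[
K^1_{\alpha,\alpha'}=q^1_{\alpha,\alpha'}=\sigma_b^2+\frac{\sigma_w^2}{n_0(2k+1)}\sum_{i=1}^{n_0}\sum_{|j|\le k}x_{i,\alpha+j}\,x'_{i,\alpha'+j}.
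\]
The next layer is obtained by averaging the right-hand sides of \eqref{eq:ntk} over the positions $(\alpha+j,\alpha'+j)$, $|j|\le k$.

\paragraph{Residual networks (ResNet).}
A skip connection at every layer after the first adds $q^l$ and $K^l$ to the respective right-hand sides. With fully-connected layers,
\begin{equation}\label{eq:res}
q^{l+1}=q^l+\hat q^{\,l+1},\qquad K_{res}^{l+1}=(1+\dot q^{\,l+1})K_{res}^l+\hat q^{\,l+1}.
\end{equation}

\section{Asymptotic Neural Tangent Kernel}
The inputs lie in a nonempty bounded set $E\subset\R^d$. We fix any $\epsilon\in(0,1)$ for which
\[
B_\epsilon=\{(x,x')\in E^2:\ c^1(x,x')\le1-\epsilon\}
\]
is nonempty. For convolutional layers we make the same assumption as \citet{hdr}.

\begin{assumption}\label{ass}
The first-layer covariance $q^1_{\alpha,\alpha'}$ is the same function on $E^2$ for all positions $\alpha,\alpha'$.
\end{assumption}

\subsection{The Edge of Chaos: FFNN and CNN architectures}
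Let $Z\sim\mathcal N(0,1)$. For ReLU, the EOC is the point $(\sigma_b,\sigma_w)=(0,\sqrt2)$. For Tanh, it is the set of $(\sigma_b,\sigma_w)$ for which some $q>0$ satisfies
\begin{equation}\label{eq:eoc}
q=\sigma_b^2+\sigma_w^2\E[\phi(\sqrt qZ)^2],\qquad \sigma_w^2\E[\phi'(\sqrt qZ)^2]=1.
\end{equation}
In the Tanh case we write $A_j=\E[\phi^{(j)}(\sqrt qZ)^2]$. Define
\begin{align*}
\text{ReLU:}\quad & s(x,x')=\frac{\sigma_w^2\|x\|\,\|x'\|}{d}, & \lambda&=\frac14, & \kappa&=\frac32;\\
\text{Tanh:}\quad & s(x,x')=q, & \lambda&=\frac13, & \kappa&=1-\frac{2A_1A_3}{3A_2^2}.
\end{align*}

\begin{thm}[NTK at the EOC]\label{thm:eoc}
Consider an FFNN at the EOC. Let $\tilde K^L=K^L/L$ and $\tilde K^\infty(x,x')=s(x,x')\,(1-(1-\lambda)\mathbf 1_{x\ne x'})$.
\begin{enumerate}
\item[(i)] Uniformly on $B_\epsilon$,
\begin{equation}\label{eq:main}
K^L(x,x')=\lambda\,s(x,x')\,\big(L+\kappa\log L+\bigO(1)\big),
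\end{equation}
and $\kappa\le-2/3$ for Tanh. Hence, for both activations, as $L\to\infty$,
\[
\sup_{(x,x')\in B_\epsilon}\big|\tilde K^L(x,x')-\tilde K^\infty(x,x')\big|=\Theta(\log(L)L^{-1}).
\]
\item[(ii)] The diagonal error $\sup_{x\in E}|\tilde K^L(x,x)-\tilde K^\infty(x,x)|$ is zero for every $L$ if $\phi$ is ReLU, or if $\phi$ is Tanh and $q^1(x,x)=q$ throughout $E$. In all other cases it is $\Theta(L^{-1})$.
\end{enumerate}
Under Assumption~\ref{ass}, the same is true of each kernel $K^L_{\alpha,\alpha'}$ of a CNN.
\end{thm}

This is Theorem~1 of \citet{hdr}, with the leading error identified: off the diagonal, the limit is approached from above for ReLU and from below for Tanh. We have made two points of the statement explicit. First, the original displays $\Theta(L^{-1})$ on the diagonal, while its proof notes that the ReLU error vanishes. Part (ii) lists all the cases in which the error vanishes. Second, the original imposes compactness of the input set in its appendix and uses it in the proof. Boundedness cannot be dropped, since the supremum in (i) would be infinite (Appendix~\ref{app:bounded}).

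\subsection{Residual Neural Networks}
\begin{thm}[NTK for ResNet]\label{thm:res}
Consider a ReLU ResNet with $\sigma_b=0$ and any $\sigma_w>0$. Let $\beta=\sigma_w^2/(2+\sigma_w^2)$ and $\bar K^L_{res}=K^L_{res}/\big(L(1+\sigma_w^2/2)^{L-1}\big)$, and let $s$ be as for ReLU above. Then $\bar K^L_{res}(x,x)=s(x,x)\,(\beta+(1-\beta)/L)$ and, uniformly on $B_\epsilon$,
\[
\bar K^L_{res}(x,x')=\frac{\beta\,s(x,x')}{4}\Big(1+\frac{3\log L}{2L}+\bigO(L^{-1})\Big).
\]
Under Assumption~\ref{ass}, the same is true with convolutional layers.
\end{thm}

These are the rates in Theorem~2 of \citet{hdr}. The limit there has no factor $\beta$, because it is computed with $q^{l+1}$ in place of $\hat q^{\,l+1}$ as the last term of \eqref{eq:res}. Our proof covers that variant too, and gives the same statement with $\beta$ replaced by $1$.

\section{Conclusion and Limitations}
The exact rate is decided by two Taylor coefficients of the correlation map at $1$. One fixes the limit and the other fixes the logarithmic correction. As in the original theorem, the width tends to infinity before the depth, the constants depend on $\epsilon$, CNNs require Assumption~\ref{ass}, and the Tanh point $(\sigma_b,\sigma_w)=(0,1)$, where $q=0$, is excluded. We have not revisited the ordered and chaotic phases or scaled ResNets.

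\section{Proof techniques}\label{sec:tech}
From now on, $\bigO$ and $\Theta$ bounds on sequences hold for all $l\ge1$. Their constants, and the constants $C,\delta>0$, depend only on $\sigma_b,\sigma_w,E$ and $\epsilon$. Every estimate is therefore uniform in the inputs.

We measure the correlation by a \emph{clock} $t_l$, a negative power of $1-c^l$ scaled so that it advances by about one unit per layer. In terms of this clock, both activations lead to the following situation.

\begin{lemma}[Clock lemma]\label{lem:key}
Let $a>0$ and $\kappa\in\R$. Suppose that real sequences satisfy $t_l=\Theta(l)$, $R_1=\bigO(1)$ and
\begin{align}
t_{l+1}&=t_l+1+\kappa/t_l+\bigO(l^{-2}),\label{eq:t}\\
R_{l+1}&=m_lR_l+1+\bigO(l^{-1}),\qquad m_l=1-a/t_l+\bigO(l^{-2}).\label{eq:R}
\end{align}
Then $(1+a)R_l=l+\kappa\log l+\bigO(1)$, with a constant that depends only on $a$, $\kappa$ and the constants in the hypotheses.
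\end{lemma}

To apply the lemma to a correlation map $f$, we look for a function $\tau=\tau(c)$ on $[-1,1)$, a positive multiple of a negative power of $1-c$, such that
\begin{equation}\label{eq:clock}
c<f(c)<1,\qquad f'(c)=1-\frac a\tau+\bigO(\tau^{-2}),\qquad \tau(f(c))=\tau+1+\frac\kappa\tau+\bigO(\tau^{-2}).
\end{equation}
By continuity, the two expansions need only be checked as $c\to1$. Given \eqref{eq:clock}, the function $\tau\circ f-\tau$ is positive and continuous on $[-1,1)$ and tends to $1$ at $1$. Hence
\begin{equation}\label{eq:step}
\delta\le\tau(f(c))-\tau(c)\le C\qquad(-1\le c<1).
\end{equation}

\section{Proofs}
\subsection{Proof of Lemma~\ref{lem:key}: the clock lemma}
By \eqref{eq:t}, $\log t_{l+1}-\log t_l=1/t_l+\bigO(l^{-2})$. So $t_l-l-\kappa\log t_l$ has increments $\bigO(l^{-2})$ and is bounded. Since $t_l=\Theta(l)$, this gives $t_l=l+\kappa\log l+\bigO(1)$.

It remains to bound $D_l=(1+a)R_l-t_l$. By \eqref{eq:t} and \eqref{eq:R},
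\[
D_{l+1}-m_lD_l=(t_l-a)+(1+a)-(t_l+1)+\bigO(l^{-1})=\bigO(l^{-1}).
\]
There are $\delta>0$ and $l_0$ such that $0\le m_l\le1-\delta/l$ for $l\ge l_0$. For these $l$ and a suitable $C$,
\[
|D_{l+1}|\le\Big(1-\frac\delta l\Big)|D_l|+\frac\delta l\,C\le\max(|D_l|,C).
\]
As $D_l=\bigO(1)$ for $l\le l_0$, the whole sequence is bounded.\qed

\subsection{Proof of Theorem~\ref{thm:eoc}: FFNN and CNN at the EOC}
It is enough to treat an FFNN. Indeed, under Assumption~\ref{ass}, averaging $q^1_{\alpha,\alpha}$ over $\alpha$ shows that every $q^1_{\alpha,\alpha'}$ equals the FFNN kernel $q^1$. By induction, the CNN recursion then averages identical terms and reduces to \eqref{eq:ntk}.

Fix two inputs with positive variances, and write
\[
v_l=q^l(x,x),\quad v_l'=q^l(x',x'),\quad s_l=\sqrt{v_lv_l'},\quad c_l=c^l(x,x'),\quad R_l=K^l(x,x')/s_l.
\]
Let $(Z,Z_c)$ be a standard Gaussian pair with correlation $c$, and put
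\[
F_l(c)=\Big(\sigma_b^2+\sigma_w^2\,\E\big[\phi(\sqrt{v_l}\,Z)\,\phi(\sqrt{v_l'}\,Z_c)\big]\Big)\big/s_{l+1}.
\]
Differentiating in $c$ (Fact~\ref{fact:price}) gives $F_l'(c_l)=\dot q^{\,l+1}s_l/s_{l+1}$, so \eqref{eq:ntk} becomes
\begin{equation}\label{eq:norm}
c_{l+1}=F_l(c_l),\qquad R_{l+1}=F_l'(c_l)R_l+c_{l+1},\qquad R_1=c_1.
\end{equation}

\subsubsection{ReLU}\label{sec:relu}
By homogeneity the variances are constant, $s_l=s(x,x')$, and all $F_l$ equal one map $f$. It satisfies $f(1)=1$ and $f'(c)=1-\arccos(c)/\pi$ (Fact~\ref{fact:price}). On the diagonal, $c_l=1$ and $R_l=l$. Together with $K^l(0,0)=0$, this proves (ii).

For $c<1$ we have $c<f(c)<1$, because $0<f'<1$ on $(-1,1)$. Write $c=1-u^2/2$ with $u>0$, and set $\tau(c)=3\pi/u$. Since $\arccos c=2\arcsin(u/2)=u+\bigO(u^3)$, we get $f'(c)=1-3/\tau+\bigO(\tau^{-3})$ and
\[
1-f(c)=\int_0^u\Big(1-\frac r\pi+\bigO(r^3)\Big)r\,dr=(1-c)\Big(1-\frac2\tau+\bigO(\tau^{-3})\Big).
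\]
Raising this to the power $-1/2$ gives \eqref{eq:clock} with $a=3$ and $\kappa=3/2$.

Let $(x,x')\in B_\epsilon$ and $t_l=\tau(c_l)$. Then $\tau(-1)\le t_1\le\tau(1-\epsilon)$, so $t_l=\Theta(l)$ by \eqref{eq:step}, and $c_{l+1}=1+\bigO(l^{-2})$. By \eqref{eq:clock} and \eqref{eq:norm}, Lemma~\ref{lem:key} applies and yields \eqref{eq:main}. The rate in (i) follows because $0<\sup_{B_\epsilon}s<\infty$.

\subsubsection{Tanh}
\paragraph{Step 1: the clock.}
Let $f$ be the map $F_l$ with all variances set to $q$. By Fact~\ref{fact:price} it is smooth on $[-1,1]$, with $f^{(j)}(1)=\sigma_w^2q^{j-1}A_j>0$ for $j\ge1$. By \eqref{eq:eoc}, $f(1)=f'(1)=1$, and therefore $2f'''(1)/(3f''(1)^2)=1-\kappa$. Positivity of $\phi'$ and the Cauchy--Schwarz inequality give $0<f'\le1$. With $f''(1)>0$, this implies $c<f(c)<1$ for $c<1$. Set $\tau(c)=2/\big(f''(1)(1-c)\big)$. Taylor's formula reads
\[
f'(c)=1-\frac2\tau+\bigO(\tau^{-2}),\qquad
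1-f(c)=(1-c)\Big(1-\frac1\tau+\frac{1-\kappa}{\tau^2}+\bigO(\tau^{-3})\Big).
\]
Taking reciprocals in the second identity gives \eqref{eq:clock} with $a=2$.

\paragraph{Step 2: the variances.}
For $X\sim\mathcal N(0,v)$, let $g(v)=v\,\E[\phi'(X)^2]-\E[\phi(X)^2]$. By Fact~\ref{fact:ibp},
\[
g'(v)=\E\big[\phi''(X)\,(X\phi'(X)-\phi(X))\big]>0,
\]
since both factors have the sign of $-X$. As $g(0)=0$, \eqref{eq:eoc} gives $\sigma_b^2=\sigma_w^2g(q)>0$. Thus $\rho=1-\sigma_b^2/q$ lies in $(0,1)$.

The function $T(v)=\sigma_w^2\E[\phi(\sqrt vZ)^2]$ is strictly increasing. The ratio $T(v)/v$ is decreasing, because $\phi(z)/z$ decreases in $|z|$, and it equals $\rho$ at $v=q$. So $0<(T(v)-T(q))/(v-q)\le\rho$ for $v\ne q$. Since $v_{l+1}-q=T(v_l)-T(q)$,
\begin{equation}\label{eq:var}
v_l-q=\bigO(\rho^l),\qquad \operatorname{sign}(v_l-q)=\operatorname{sign}(v_1-q),
\end{equation}
and likewise for $v_l'$. The variances stay in a compact interval $[\sigma_b^2,C]$, and $\phi,\phi'$ are bounded and Lipschitz. Hence, uniformly on $[-1,1]$,
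\begin{equation}\label{eq:pert}
F_l=f+\bigO(\rho^l),\qquad F_l'=f'+\bigO(\rho^l)=e^{\bigO(\rho^l)}f'.
\end{equation}
The last equality holds because $F_l'$ and $f'$ are bounded below by a positive constant, by compactness.

\paragraph{Step 3: the expansion.}
Let $(x,x')\in B_\epsilon$. The Cauchy--Schwarz inequality gives $F_l(1)\le1$, so
\[
1-c_{l+1}\ge\int_{c_l}^1F_l'(c)\,dc\ge e^{-C\rho^l}\big(1-f(c_l)\big).
\]
By induction $c_l<1$, and by \eqref{eq:step} the clock $t_l=\tau(c_l)$ satisfies $t_{l+1}\le e^{C\rho^l}(t_l+C)$. As $\sum\rho^l<\infty$ and $t_1\le\tau(1-\epsilon)$, we get $t_l=\bigO(l)$. Then, by \eqref{eq:pert},
\begin{equation}\label{eq:err}
t_{l+1}-\tau(f(c_l))=\tfrac12f''(1)\;t_{l+1}\,\tau(f(c_l))\,\big(c_{l+1}-f(c_l)\big)=\bigO(l^2\rho^l).
\end{equation}
These errors are summable, so \eqref{eq:step} gives $t_l\ge\delta l-C$. Since also $t_l\ge\tau(-1)>0$, we have $t_l=\Theta(l)$ and $c_{l+1}=1+\bigO(l^{-1})$. Now \eqref{eq:clock} and \eqref{eq:err} give \eqref{eq:t}, while \eqref{eq:clock}, \eqref{eq:norm} and \eqref{eq:pert} give \eqref{eq:R}. Lemma~\ref{lem:key} and $s_L=q+\bigO(\rho^L)$ yield \eqref{eq:main}.

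\paragraph{Step 4: the logarithm does not vanish.}
From $\phi'=1-\phi^2$ we get $\phi''=-2\phi\phi'$ and $\phi'''=-2\phi'(1-3\phi^2)$, and then
\[
\big(\phi\,(\phi')^2\big)'=(\phi')^2-\tfrac54(\phi'')^2,\qquad
\big(4\phi\,(\phi')^3\big)'=(\phi''')^2-2(1+\phi^2)(\phi'')^2.
\]
Each function $h$ differentiated on the left has the sign of its argument. For $X\sim\mathcal N(0,q)$, it follows that $\E[h'(X)]=\E[Xh(X)]/q\ge0$. Thus $A_1\ge\frac54A_2$ and $A_3\ge2A_2$, whence $\kappa\le1-\frac23\cdot\frac52=-\frac23$. This completes (i).

\paragraph{Step 5: the diagonal.}
For $x=x'$ we have $R_1=1$ and $R_{l+1}=m_lR_l+1$ with $m_l=F_l'(1)=e^{\bigO(\rho^l)}$. So $1\le R_l=\bigO(l)$, and
\begin{equation}\label{eq:diag}
K^L(x,x)-qL=L(v_L-q)+v_L\sum_{l<L}(m_l-1)R_l=\bigO(1).
\end{equation}
Moreover, using $\sigma_b^2=\sigma_w^2g(q)$,
\[
m_l-1=\frac{\sigma_w^2v_l\,\E[\phi'(\sqrt{v_l}Z)^2]-v_{l+1}}{v_{l+1}}=\frac{\sigma_w^2\,\big(g(v_l)-g(q)\big)}{v_{l+1}}.
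\]
Since $g$ is strictly increasing, \eqref{eq:var} shows that every term in the middle of \eqref{eq:diag} has the sign of $v_1-q$. If $v_1=q$, they all vanish. Otherwise $|K^L(x,x)-qL|\ge\sigma_b^2|m_1-1|>0$ for all $L\ge2$. This proves (ii).\qed

\subsection{Proof of Theorem~\ref{thm:res}: NTK for ResNet}
Convolutional layers reduce to fully-connected ones as before, and the case $x=0$ is trivial. Now $s_l=(1+\sigma_w^2/2)^{l-1}s(x,x')$. Let $f$ be the ReLU map of Section~\ref{sec:relu}, $f_\beta(c)=(1-\beta)c+\beta f(c)$, and $R_l=K^l_{res}(x,x')/(\beta s_l)$. Then \eqref{eq:res} becomes
\[
c_{l+1}=f_\beta(c_l),\qquad R_{l+1}=f_\beta'(c_l)R_l+f(c_l),\qquad R_1=c_1/\beta.
\]
On the diagonal, $R_L=L-1+1/\beta$. Off the diagonal, $f_\beta'(c)=1-\beta\arccos(c)/\pi$ and $c_l\le f(c_l)\le1$. So Section~\ref{sec:relu} applies to $f_\beta$ with $\pi/\beta$ in place of $\pi$, and gives $4R_L=L+\frac32\log L+\bigO(1)$.

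For the variant with last term $q^{l+1}$, take $R_l=K^l_{res}(x,x')/s_l$. It satisfies \eqref{eq:norm} with $F_l=f_\beta$, and the same argument applies.\qed

\appendix
\section{Some facts on Gaussian integrals}
Let $h,h_1,h_2$ be smooth and bounded, with bounded derivatives of all orders.

\begin{fact}[Integration by parts]\label{fact:ibp}
If $X\sim\mathcal N(0,v)$ with $v>0$, then $\E[Xh(X)]=v\,\E[h'(X)]$. Consequently,
\[
\frac{d}{dv}\E[h(X)]=\frac1{2v}\E[Xh'(X)]=\frac12\E[h''(X)].
\]
\end{fact}

\begin{fact}[\citealp{price,cho}]\label{fact:price}
For $c\in[-1,1]$, with one-sided derivatives at the endpoints,
\[
\frac{d}{dc}\E[h_1(Z)h_2(Z_c)]=\E[h_1'(Z)h_2'(Z_c)].
\]
The identity also holds when $h_1$ and $h_2$ are both ReLU, and the right-hand side is then $(\pi-\arccos c)/(2\pi)$.
\end{fact}

\section{On the boundedness of the inputs}\label{app:bounded}
This remark is not used in the proofs. It shows that with $E=\R^d$ the supremum in Theorem~\ref{thm:eoc}(i) is infinite for all large $L$.

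For ReLU, the error at a fixed pair is nonzero for large $L$ by \eqref{eq:main}. Multiplying $x$ by $r>0$ multiplies that error by $r$ and leaves $c^1$ unchanged.

For Tanh, take $x'=-x$ and let $r=\sigma_w\|x\|/\sqrt d\to\infty$, so that $c^1<0$ and $K^1=\sigma_b^2-r^2$. The first-layer pair is $\sigma_bZ'\pm rZ$ with $Z,Z'$ independent standard Gaussians. Restricting to the event $\{|Z|\le1/r,\ |Z'|\le1\}$ shows that $\dot q^{\,2}$ is at least a constant times $1/r$, so $K^2\to-\infty$. For $l\ge2$ the covariances are bounded by $\sigma_b^2+\sigma_w^2$, so $\dot q^{\,l+1}$ is bounded below by a positive constant. Hence $K^L(x,-x)\to-\infty$ for every $L\ge2$.

\end{document}
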